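# Hodge Diffusion Maps and a Whitney Embedding Theorem for Eigenforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hodge diffusion map records the pointwise inner products of $m$ eigenforms of the Hodge Laplacian. We determine how large $m$ has to be. For a generic metric on a closed manifold of dimension $d\ge3$, and in every degree $0<k<d$ with $2k\ne d$, any $m$ eigenforms in general position give a smooth embedding once $m(m+1)>4d$. Thus about $2\sqrt d$ eigenforms suffice, whereas a scalar diffusion map always needs more than $d$ eigenfunctions. The bound is exact on real projective spaces of dimension $2^j$, twice as many forms suffice in the middle degree, and the forms may all be harmonic. The proof shows that the Taylor coefficients of finitely many eigenforms at finitely many points can be steered by varying the metric. This rests on an algebraic independence theorem for local solutions.

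**Mathematics Subject Classification:** Primary: 58J50, 58A14; Secondary: 57R40, 62R30.

## 1. Introduction

Spectral methods for dimensionality reduction describe a dataset by a few eigenvectors of an operator built from it. In Diffusion Maps [CL06], the data are assumed to lie on a closed manifold $\mathcal M$ of dimension $d$, and the new coordinates are Laplace–Beltrami eigenfunctions. The justification goes back to Bérard, Besson and Gallot [BBG94], who showed that the complete sequence of eigenfunctions embeds $\mathcal M$ in Hilbert space.

Singer and Wu [SW12] replaced functions by vector fields. Since a vector has no preferred components, their Vector Diffusion Maps use pointwise inner products as coordinates. Almeida Gomez and Duque Franco [AD25] carried this construction to the Hodge Laplacian on $k$-forms and called the result **Hodge Diffusion Maps**. Their thesis, supported by experiments, is that a few eigenforms retain topological structure which scalar methods lose.

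Any such method keeps finitely many eigenvectors, so one needs to know when the truncated map is faithful. Bates [Bat14] and Portegies [Por16] bounded the number of eigenfunctions required, and Lin and Wu [LW18] bounded the number of eigenvector fields. These bounds involve curvature, injectivity radius and volume, and they blow up as the manifold is stretched. They show no advantage of forms over functions, and they say nothing about harmonic forms, which carry the cohomology.

We show that, for generic metrics, the advantage exists and is quadratic. Our contributions are the following.

- About $2\sqrt d$ eigenforms make the Hodge diffusion map an embedding, whichever eigenvalues are selected (Theorem 3.1). This number is optimal (Proposition 3.3). If a Betti number is large enough, the harmonic forms alone embed the manifold.
- A variation of the metric can prescribe leading Taylor terms of any order, for finitely many eigenforms of mixed degrees at finitely many points (Theorem 4.2).
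- For a generic metric, linearly independent local eigenforms have algebraically independent coefficients (Theorem 4.1).
- We answer a transversality question of Honda outside the middle degree, and show that in most degrees a single eigenform already separates points (Section 5).

The use of transversality for eigenfunctions is due to Uhlenbeck [Uhl76]. For forms, Honda [Hon04] treated harmonic forms of degrees one and two, and Enciso and Peralta-Salas [EP12] treated zeros of eigenforms on three-manifolds. The closest precedents for Theorem 4.1 concern squares [PS10] and products [FHL26] of global scalar eigenfunctions. We need a local statement, because we apply it to Green's forms. Its proof adapts two known ideas: counting the dimensions of jet spaces, as in [Gro86, §2.3.8], and treating a coefficient as a generic control, as in [Son92]. The final count of double points follows Whitney's.

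Section 2 fixes notation. Section 3 states the embedding theorem, Section 4 states the results behind it, and Section 5 derives further consequences. Section 6 lists what remains open. The proofs of the theorems are in Appendices A–C.

## 2. Preliminaries

Throughout, $\mathcal M$ is a closed connected smooth manifold of dimension $d\ge3$, not necessarily orientable. Its smooth metrics carry the $C^\infty$ topology and form a separable Baire space.

### 2.1 Hodge Laplacians

Let $\Delta=\mathbf d\mathbf d^*+\mathbf d^*\mathbf d$. The Hodge star $\star$ is defined on oriented open sets and commutes with $\Delta$. We call a smooth form on an open set **$\Delta$-finite** if a nonzero polynomial in $\Delta$ annihilates it. We use three standard facts.

**(F1)** A $\Delta$-finite form on a connected manifold that vanishes on a nonempty open set is zero. This is Aronszajn's theorem [Aro57] for the system satisfied by $\alpha,\Delta\alpha,\dots$, whose principal part is scalar.

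**(F2)** The eigenvalues $\lambda_1\le\lambda_2\le\cdots$ on $k$-forms are continuous in $g$. Let $\lambda$ be one of them. For $g'$ near $g$, the spectral projection $\Pi_{g'}$ onto the eigenvalues near $\lambda$ has constant rank. It depends continuously on $g'$, and smoothly in finite-dimensional families. If $\Delta\omega=\lambda\omega$ and $h$ is a symmetric 2-tensor, then
$$\dot\omega[h]:=\frac{d}{dt}\Big|_{t=0}\Pi_{g+th}\,\omega=-R_\lambda\dot\Delta\omega. \tag{2.1}$$
Here $R_\lambda$ is zero on the eigenspace and inverts $\Delta-\lambda$ on its orthogonal complement [Kat76].

**(F3)** (Kuratowski–Ulam [Oxt80].) If $Y$ is second countable and $A\subset X\times Y$ is residual, then the slice $A_x$ is residual in $Y$ for a residual set of $x$.

### 2.2 Hodge Diffusion Maps

Fix a degree $1\le k\le d-1$ and indices $L=(l_1<\dots<l_m)$. A **frame of type $L$** is a linearly independent tuple of $k$-forms with $\Delta\omega_a=\lambda_{l_a}\omega_a$. Given weights $c_a>0$, its Hodge diffusion map is
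$$\eta_{k,m}(x)=\big[c_ac_b\langle\omega_a(x),\omega_b(x)\rangle\big]_{1\le a,b\le m}\in\mathrm{Sym}_m\simeq\mathbb R^{m(m+1)/2}.$$

This is the map of [AD25, §5.2], with eigenforms of $\Delta$ in place of eigenvectors of a sample matrix. Changing the weights, or the basis of the span, composes $\eta_{k,m}$ with a linear isomorphism. Hence being an embedding depends only on the span.

We say that a property holds **generically** if, for a residual set of metrics and every $L$ of length $m$, it holds for a residual set of frames of type $L$.

## 3. The embedding theorem

Let $m_d$ be the least positive integer with $m_d(m_d+1)>4d$, so that $m_d\le\lceil2\sqrt d\,\rceil$. By the **middle case** we mean that $2k=d$ and $\mathcal M$ is orientable.

**Theorem 3.1.** *Let $1\le k\le d-1$. Suppose that $m\ge m_d$, and in the middle case that $m\ge2m_d$. For a residual set of metrics and every $L$ of length $m$, the map $\eta_{k,m}$ is a smooth embedding for an open and dense set of frames of type $L$.*

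The choice of frame matters only when $L$ takes part of an eigenspace. If $L$ lists whole eigenspaces, all frames have the same span, and so every frame gives an embedding.

A closed $d$-manifold does not embed in $\mathbb R^d$, which gives the following comparison outside the middle case.

| Dimension $d$ | 3 | 4 | 10 | 20 | 100 |
|---|---|---|---|---|---|
| Eigenforms that generically suffice | 4 | 4 | 6 | 9 | 20 |
| Lower bound for eigenfunctions, any metric | 4 | 5 | 11 | 21 | 101 |

**Corollary 3.2.** *If $b_k(\mathcal M)\ge m_d$, or $b_k(\mathcal M)\ge2m_d$ in the middle case, then the inner products of the harmonic $k$-forms embed $\mathcal M$ for an open and dense set of metrics.*

*Proof.* Take $L=(1,\dots,b_k)$. Openness follows from (F2). ∎

For example, the harmonic 1-forms of a generic torus $T^d$ with $d\ge4$ embed it, although for a flat metric the same map is constant.

**Proposition 3.3.** *Let $d=2^j\ge4$ and $\mathcal M=\mathbb{RP}^d$. If $m<m_d$, then $\eta_{k,m}$ is not an embedding, for any metric, degree or frame.*

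*Proof.* This manifold does not embed in $\mathbb R^{2d-1}$ [MS74, §11], so an embedding requires $m(m+1)\ge4d=2^{j+2}$. Equality is impossible, because $m(m+1)$ has an odd factor greater than one when $m\ge2$. ∎

**Remark 3.4.** Genericity cannot be dropped. On a flat torus with one very long side, arbitrarily many of the first eigenforms depend on a single coordinate, as in [Bat14].

**Remark 3.5.** Theorem 3.1 also holds for a residual set of embeddings $\mathcal M\to\mathbb R^D$, with the induced metric, when $D\ge d(d+5)/2$. Indeed, free embeddings are then open and dense, and on them the passage to the induced metric is a continuous open map [Nas56], [Gro86, §2.3]. Preimages of residual sets are therefore residual.

## 4. Variations of eigenforms

Fix a finite atlas whose charts extend to neighborhoods of their closures. Write the coordinates as $(s,y_1,\dots,y_n)$, where $n=d-1$. A **box** is a product of open intervals in a chart. For $I\subset\{1,\dots,n\}$, let $\alpha_I$ be the coefficient of $dy^I$ in a form $\alpha$.

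**Theorem 4.1.** *There is a residual set $\mathcal G_0$ of metrics with the following property. Let $\alpha^1,\dots,\alpha^m$ be linearly independent $\Delta$-finite $k$-forms on a box, where $1\le k\le d-1$. For every $I$ with $|I|=k$, the functions $\alpha^1_I,\dots,\alpha^m_I$ are algebraically independent over $\mathbb R$.*

Let $\mathcal P_r(x)$ be the space of closed and coclosed forms on the Euclidean space $T_x\mathcal M$ whose coefficients are homogeneous polynomials of degree $r$. An eigenform can only be perturbed, away from the support of $h$, in ways compatible with its equation. The next theorem shows that all elements of $\mathcal P_r$ occur as leading terms, and that only the Hodge star links those of different eigenforms.

**Theorem 4.2.** *Let $g\in\mathcal G_0$, and let $W$ be spanned by finitely many eigenforms of degrees between $1$ and $d-1$. Let $x_1,\dots,x_\nu$ be distinct points, let $r\ge0$, and let $p_i:W\to\mathcal P_r(x_i)$ be linear maps preserving the degree of forms. If $\mathcal M$ is orientable, assume that $p_i(\star\omega)=\star p_i(\omega)$ whenever $\omega,\star\omega\in W$. Then there is a symmetric 2-tensor $h$, vanishing near every $x_i$, such that in normal coordinates $v$ at $x_i$,*
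$$\dot\omega[h]=p_i(\omega)+O(|v|^{r+1})\qquad\text{for all }\omega\in W\text{ and all }i.$$

Here $\dot\omega[h]$ is extended linearly to $W$. The case $r=0$ gives a transversality theorem.

**Theorem 4.3.** *Let $1\le k\le d-1$ and $2k\ne d$. Let $Z\subset((\Lambda^k\mathbb R^d)^m)^\nu$ be an $O(d)^\nu$-invariant submanifold. Generically, the section*
$$(x_1,\dots,x_\nu)\mapsto(\omega_a(x_i))_{a,i}$$
*over the space of distinct $\nu$-tuples is transverse to the fiber subbundle defined by $Z$. If the $\omega_a$ are the harmonic representatives of fixed independent cohomology classes, the same holds for a residual set of metrics.*

## 5. Topological consequences

Honda [Hon04, §1, Question (B)] asked whether a generic harmonic $k$-form is transverse to the strata of the $O(d)$-action on $\Lambda^k$. Theorem 4.3 with $m=\nu=1$ gives the following answer.

**Corollary 5.1.** *Let $0<k<d$ and $2k\neq d$. For a residual set of metrics, the harmonic representative of a given nonzero class in $H^k(\mathcal M;\mathbb R)$ is transverse to every orbit-type stratum.*

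Inner products are only the simplest invariants of forms. If all orthogonal invariants are allowed, one eigenform is enough.

**Corollary 5.2.** *Let $d\ge8$, $3\le k\le d-3$ and $2k\ne d$. Generically, a single eigenform defines a topological embedding*
$$\mathcal M\to\Lambda^k\mathbb R^d/O(d),\qquad x\mapsto[\omega(x)].$$

*Proof.* The pairs of forms lying in a common orbit make up an invariant semialgebraic set. Its codimension is at least $\binom d3-\binom d2$, which exceeds $2d$. Apply Theorem 4.3 with $m=1$ and $\nu=2$ to its strata. Transversality means that they are missed, so the map is injective. ∎

**Corollary 5.3.** *Let $1\le m\le d$. Generically, the set $\{\det\eta_{1,m}=0\}$ is a mod 2 cycle Poincaré dual to the Stiefel–Whitney class $w_{d-m+1}(\mathcal M)$.*

*Proof.* This is the set where $\omega_1,\dots,\omega_m$ are linearly dependent. By Theorem 4.3 they are transverse to the rank strata. For such sections of a rank $d$ bundle, the dependency locus is dual to $w_{d-m+1}$ [Tho56]. ∎

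## 6. Conclusions and future directions

For a generic metric, a Hodge diffusion map recovers the smooth manifold from about $2\sqrt d$ eigenforms. This gives a precise sense in which forms outperform functions. The saving is in the number of eigenpairs, since the target still has dimension greater than $2d$.

Our results are qualitative and concern the operator $\Delta$. Applying them to finite samples would require bounds on the distortion and uniform convergence of empirical eigenforms; see [Lê26] for $L^2$ convergence of empirical harmonic forms. We make no claim about the eigenvectors of the matrix in [AD25]. We also leave open the case of surfaces, where property (a) in Appendix A fails, and the exact threshold in the middle case.

## References

[AD25] A. Almeida Gomez and J. Duque Franco. Hodge Laplacians and Hodge Diffusion Maps. arXiv:2504.07910, 2025.

[Aro57] N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.* 36, 1957.

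[Bat14] J. Bates. The embedding dimension of Laplacian eigenfunction maps. *Appl. Comput. Harmon. Anal.* 37, 2014.

[BBG94] P. Bérard, G. Besson and S. Gallot. Embedding Riemannian manifolds by their heat kernel. *Geom. Funct. Anal.* 4, 1994.

[CL06] R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.

[EP12] A. Enciso and D. Peralta-Salas. Nondegeneracy of the eigenvalues of the Hodge Laplacian for generic metrics on 3-manifolds. *Trans. Amer. Math. Soc.* 364, 2012.

[FHL26] O. Fürst, E.-M. Hekkelman and M. Leimbach. Generic properties of the Laplace spectrum and eigenfunctions. arXiv:2610.40859, 2026.

[Gro86] M. Gromov. *Partial Differential Relations.* Springer, 1986.

[Hon04] K. Honda. Transversality theorems for harmonic forms. *Rocky Mountain J. Math.* 34, 2004.

[Kat76] T. Kato. *Perturbation Theory for Linear Operators.* Springer, 1976.

[Lê26] H. V. Lê. Empirical Hodge Laplacians: spectral convergence and harmonic forms from point clouds. arXiv:2605.22265, 2026.

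[LW18] C.-Y. Lin and H.-T. Wu. Embeddings of Riemannian manifolds with finite eigenvector fields of connection Laplacian. *Calc. Var. Partial Differential Equations* 57, 2018.

[MS74] J. Milnor and J. Stasheff. *Characteristic Classes.* Princeton, 1974.

[Nas56] J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63, 1956.

[Oxt80] J. Oxtoby. *Measure and Category.* Springer, 1980.

[Por16] J. Portegies. Embeddings of Riemannian manifolds with heat kernels and eigenfunctions. *Comm. Pure Appl. Math.* 69, 2016.

[PS10] Y. Privat and M. Sigalotti. The squares of the Laplacian-Dirichlet eigenfunctions are generically linearly independent. *ESAIM Control Optim. Calc. Var.* 16, 2010.

[Son92] E. Sontag. Universal nonsingular controls. *Systems Control Lett.* 19, 1992.

[SW12] A. Singer and H.-T. Wu. Vector diffusion maps and the connection Laplacian. *Comm. Pure Appl. Math.* 65, 2012.

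[Tho56] R. Thom. Les singularités des applications différentiables. *Ann. Inst. Fourier* 6, 1956.

[Uhl76] K. Uhlenbeck. Generic properties of eigenfunctions. *Amer. J. Math.* 98, 1976.

## Appendix A. Local relations and proof of Theorem 4.1

A solution is determined by Cauchy data depending on $d-1$ variables, while the metric depends on $d$ variables. We use this to show that an identity between a generic metric and its solutions cannot really involve the metric.

### A.1 Cauchy data

On a box $O$, write $\alpha=\alpha^\top+ds\wedge\alpha^\perp$, where $\alpha^\top$ and $\alpha^\perp$ do not contain $ds$. Thus $\alpha^\top=\sum_I\alpha_I\,dy^I$, with $\alpha_I=0$ unless $|I|=\deg\alpha$. Let $\gamma$ be the metric induced on the slices $s=\text{const}$.

At each point, the map $\alpha\mapsto(\alpha^\top,(\star\alpha)^\top)$ is bijective. Indeed, the dimensions agree, and a form in the kernel is killed by both $ds\wedge$ and $\iota_{\nabla s}$. Hence
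$$\alpha^\perp=B(g)\big(\alpha^\top,(\star\alpha)^\top\big),$$
where the linear map $B(g)$ is real-analytic in the positive definite matrix $g$. For $g'=f^2ds^2+\sum_it_i^2dy_i^2$ with $f,t_i>0$, a direct computation gives
$$B(g')(\,\cdot\,,\zeta)=\sum_J\pm\,\tau_J\,f\,\zeta_J\,dy^{J^c},\qquad\tau_J=\prod_{i\notin J}t_i\Big/\prod_{i\in J}t_i. \tag{A.1}$$
The signs depend only on $J$.

Finitely many $\Delta$-finite forms always lie in a finite-dimensional graded space $V$ that is stable under $\mathbf d$ and $\star$. To see this, put them in a finite-dimensional graded $\Delta$-stable space $V_0$. Set $V_1=V_0+\mathbf dV_0+\mathbf d^*V_0+\mathbf d\mathbf d^*V_0$ and $V=V_1+\star V_1$.

Fix such a $V$. Since $(\mathbf d\alpha)^\perp=\partial_s\alpha^\top-\mathbf d_y\alpha^\perp$, every $\alpha\in V$ satisfies
$$\partial_s\alpha^\top=\mathbf d_y\Big[B(g)\big(\alpha^\top,(\star\alpha)^\top\big)\Big]+B(g)\big((\mathbf d\alpha)^\top,(\star\mathbf d\alpha)^\top\big). \tag{A.2}$$

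Let $U$ be the vector of all $\alpha_I$, where $\alpha$ runs over a homogeneous basis of $V$. Then (A.2) is a closed system $\partial_sU=\mathcal A[g]U$, and $\mathcal A[g]$ contains no $s$-derivatives. When we write $\mathcal A[g']$, we change only $B$ and keep the constant matrices of $\mathbf d$ and $\star$ on $V$.

### A.2 Replacing the metric

Let $\mathcal F$ be the smallest $\mathbb Q$-algebra of functions of a positive definite matrix that contains the entries of $B(g)$ and $\gamma^{-1}$ and is stable under partial derivatives. It is countable and consists of real-analytic functions.

An **expression** is a finite formal sum
$$P[g,U]=\sum a(s)\,b(y)\,\phi(g)\,\mathfrak m.$$
Here $a$ and $b$ are smooth, $\phi\in\mathcal F$, and $\mathfrak m$ is a monomial in the entries of $g$ and $U$ and their $y$-derivatives.

**Lemma A.1.** *There is a residual set $\mathcal G_0$ such that the following holds for all $g\in\mathcal G_0$ and all $O,V,P$. If $P[g,U]=0$ on $O$, then $P[g',U]=0$ on $O$ for every metric $g'$ on $O$.*

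*Proof.* We first construct $\mathcal G_0$. Fix a chart, the dimensions of the graded pieces of $V$, and the list of pairs $(\phi,\mathfrak m)$ in $P$. There are countably many such choices. Let $r$ bound the order of the derivatives in $P$.

At a point $p=(s_0,y_0)$, the system (A.2) determines the $(N+r)$-jet of $U$ recursively from the $(N+r)$-jets of $g$ and $U(s_0,\cdot)$. The $N$-jet of $P[g,U]$ at $p$ is therefore a smooth function $E(\mathbf g,z)$. Here $\mathbf g$ lies in the space $\mathcal J$ of $(N+r)$-jets of metrics. The variable $z$ collects the matrices of $\mathbf d$ and $\star$, and the jets of $U(s_0,\cdot)$ and of the functions $a,b$. We let $z$ range over the whole vector space of such data.

Now $\dim z=O(N^{d-1})$, whereas $E$ has $\binom{N+d}{d}$ components. Fix $N$ with $\binom{N+d}{d}>\dim z+d$. Then
$$Z=\{(\mathbf g,z):E=0\text{ and }\partial_{\mathbf g}E\text{ is onto}\}$$
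is a manifold of dimension less than $\dim\mathcal J-d$.

Consider the metrics whose jets avoid the projection of $Z$ at every point of the chart. They form a $G_\delta$ set, since $Z$ and the chart are $\sigma$-compact. This set is also dense. Given $g$, the symmetric matrix polynomials $q$ of degree at most $N+r$ for which $g+q$ meets the projection lie in a smooth image of $(\text{chart})\times Z$. That image is null in a space of dimension $\dim\mathcal J$. We can thus choose a small $q$ outside it and cut $q$ off away from the chart. Let $\mathcal G_0$ be the intersection of these countably many residual sets.

Now let $g\in\mathcal G_0$ and $P[g,U]=0$. Fix an entry $g_{\mu\mu'}$, and let $P_\kappa$ be the formal derivative of $P$ in the variable $\partial_y^\kappa g_{\mu\mu'}$. We claim that every $P_\kappa[g,U]$ vanishes on $O$.

If not, take the lexicographically largest $\kappa$ with $P_\kappa[g,U]\not\equiv0$, and a point $p$ where this function is nonzero. Translate $p$ to the origin. For $j+|\beta|\le N$, vary $g_{\mu\mu'}$ by $q=s^jy^{\beta+\kappa}$ and keep $z$ fixed. Since $\mathcal A[g]$ contains no $s$-derivatives, the formal solution $U$ varies by a multiple of $s^{j+1}$. The variation of $P$ is therefore
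$$\sum_{\kappa'\le\kappa}P_{\kappa'}[g,U]\,\partial_y^{\kappa'}q+O(s^{j+1}).$$

Order monomials lexicographically, comparing powers of $s$ first. The smallest monomial of this series is $s^jy^\beta$, with coefficient $P_\kappa[g,U](p)\,(\beta+\kappa)!/\beta!\ne0$. So $\partial_{\mathbf g}E$ contains a triangular square submatrix of full size with nonzero diagonal. The jet of $g$ at $p$ then lies in the projection of $Z$, a contradiction.

Each $P_\kappa$ is again an expression. By iteration, all partial derivatives of $P$ in the metric variables vanish at the values given by $g$. At each point of $O$, the expression $P$ is real-analytic in these variables on a connected domain. It is therefore identically zero in them. ∎

Call an expression a **relation** if it does not contain the metric and vanishes on $O$. Let $P_s$ be obtained from $P$ by differentiating only the coefficients $a(s)$.

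For $J\subset\{1,\dots,n\}$ and a smooth function $f(y)$, let $X_{J,f}$ be the derivation that kills the coefficients $a,b$, commutes with $y$-derivatives, and acts on the variables by
$$X_{J,f}\,\alpha^\top=\mathbf d_y\big(f\,(\star\alpha)_J\,dy^{J^c}\big)+f\,(\star\mathbf d\alpha)_J\,dy^{J^c}\qquad(\alpha\in V).$$

**Lemma A.2.** *If $g\in\mathcal G_0$ and $P$ is a relation, then $P_s$ and all $X_{J,f}P$ are relations.*

*Proof.* Differentiating in $s$ gives $P_s+DP(\mathcal A[g]U)=0$, and the left side is an expression. By Lemma A.1 we may replace $g$ by $f(y)^2ds^2+\sum t_i^2dy_i^2$, with constants $t_i>0$. By (A.1),
$$P_s+\sum_J\pm\,\tau_J\,X_{J,f}P=0.$$
The functions $1$ and $\tau_J$ of $t$ are linearly independent, so each term vanishes. This proves the claim for $f>0$, and the general case follows by linearity in $f$. ∎

### A.3 Algebraic independence

Say that $I$ and $J$ are **adjacent with label $i$** if $I\cup J=\{1,\dots,n\}$ and $I\cap J=\{i\}$. The formula for $X_{J,f}$ gives two properties, for all $\alpha\in V$.

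**(a)** $X_{J,f}\,\alpha_J=0$. Indeed, only components indexed by $J^c$ or $J^c\cup\{i\}$ are changed. Neither set can equal $J$, because $n\ge2$.

**(b)** If $I$ and $J$ are adjacent with label $i$, then $X_{J,f}\,\alpha_I=\pm\partial_i\big(f\,(\star\alpha)_J\big)$.

For $1\le k\le n$, consider the bipartite adjacency graph between $k$-subsets $I$ and $(d-k)$-subsets $J$. Replacing $J$ by $J^c$ turns it into the inclusion graph between $k$-subsets and $(k-1)$-subsets. Hence it is connected, and every label occurs.

**Proof of Theorem 4.1.** Put the forms in a space $V$ as above, and write $\boldsymbol\alpha_I=(\alpha^1_I,\dots,\alpha^m_I)$.

*Step 1: a $k$-form $\alpha\in V$ with $\alpha_I=0$ on a smaller box is zero.* By Lemma A.2 and (b), we have $\partial_i(f(\star\alpha)_J)=0$ for every $f$ and every $J$ adjacent to $I$. Hence $(\star\alpha)_J=0$. Continuing through the graph, and using $\star\star=\pm1$, we get $\alpha^\top=(\star\alpha)^\top=0$. So $\alpha$ vanishes on that box, and everywhere by (F1).

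*Step 2: at some point $p$, the vectors $\partial_y^\beta\boldsymbol\alpha_I(p)$ span $\mathbb R^m$.* Pass to a box on which their span $S$ has maximal dimension. There $S$ is a smooth subbundle stable under $y$-derivatives, so it depends only on $s$.

If $a(s)$ is a smooth section of $S^\perp$, then $a(s)\cdot\boldsymbol\alpha_I$ is a relation. By Lemma A.2, so is $a'(s)\cdot\boldsymbol\alpha_I$. Thus $a'\in S^\perp$, and $S^\perp$ is constant. Step 1 and linear independence give $S^\perp=0$.

*Step 3: conclusion.* Suppose that $F(\boldsymbol\alpha_I)=0$, where $F$ has degree $e\ge1$ and top homogeneous part $F_e\ne0$. More generally, suppose that $F(K\boldsymbol\alpha_I)$ is a relation, where $K$ is a scalar linear differential operator in $y$ with coefficients depending on $y$. For $J$ adjacent to $I$, apply $X_{J,f}$ exactly $e$ times. By (a) and (b), we obtain the relation
$$F_e\big(K\partial_i(f\,(\star\boldsymbol\alpha)_J)\big)=0.$$

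Repeat this along a closed walk from $I$ in the bipartite graph, using each label at least $N$ times. Take $f=1$ except at the last step. The result is
$$F_e\big(\partial_y^\beta(f\boldsymbol\alpha_I)\big)=0\quad\text{for all }f,$$
where every $\beta_i\ge N$. By the Leibniz rule, as $f$ varies, $\partial_y^\beta(f\boldsymbol\alpha_I)(p)$ runs over the span of all $\partial_y^{\beta'}\boldsymbol\alpha_I(p)$ with $\beta'_i\le\beta_i$. For large $N$ this span is $\mathbb R^m$, by Step 2. So $F_e=0$, a contradiction. ∎

## Appendix B. Proof of Theorem 4.2

For a symmetric 2-tensor $h$, define a pointwise symmetric operator $H$ on forms by
$$\frac d{dt}\Big|_{t=0}\langle\alpha,\beta\rangle_{g+th}\,dVol_{g+th}=\langle H\alpha,\beta\rangle\,dVol.$$
Differentiating the definition of the adjoint gives $\dot{\mathbf d}^*=\mathbf d^*H-H\mathbf d^*$. Therefore
$$\dot\Delta=\mathbf d\mathbf d^*H-\mathbf dH\mathbf d^*+\mathbf d^*H\mathbf d-H\mathbf d^*\mathbf d. \tag{B.1}$$

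Write $\alpha\odot\beta=\alpha\otimes\beta+\beta\otimes\alpha$. This tensor product is taken over $\mathbb R$ in the vector space of forms; it is not a pointwise product.

**Lemma B.1.** *Let $g\in\mathcal G_0$, and let $\alpha_l,\beta_l$ be finitely many $\Delta$-finite forms on a box $O$, with $\deg\alpha_l=\deg\beta_l$. Suppose that $\int\sum_l\langle H\alpha_l,\beta_l\rangle\,dVol=0$ for all $h$ compactly supported in $O$. Then*
$$\sum_l\big(\alpha_l\odot\beta_l-\star\alpha_l\odot\star\beta_l\big)$$
*vanishes in each degree $1\le k\le d-1$.*

*Proof.* Let $\theta=ds/|ds|$, and take $h=2u\,\theta\otimes\theta$ with $u$ a test function. Then
$$\langle H\alpha,\beta\rangle=u\big(\langle\alpha,\beta\rangle-2\langle\iota_\theta\alpha,\iota_\theta\beta\rangle\big)=u\big(\langle\alpha^\top,\beta^\top\rangle_\gamma-\langle(\star\alpha)^\top,(\star\beta)^\top\rangle_\gamma\big).$$
Since $u$ is arbitrary, the last bracket, summed over $l$, vanishes on $O$. This sum is an expression. By Lemma A.1 we may replace $\gamma$ by $\operatorname{diag}(t_i^2)$ and separate the monomials $\prod_{i\in I}t_i^{-2}$. For every $I$ we get
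$$\sum_l\big((\alpha_l)_I(\beta_l)_I-(\star\alpha_l)_I(\star\beta_l)_I\big)=0.$$
For $|I|=k$, expand the forms in a basis of the degree $k$ part of $V$. By Theorem 4.1, the resulting quadratic polynomial is zero. This is the assertion. ∎

For form-valued homogeneous polynomials $\Lambda(\xi)=\sum_{|\beta|=r}c_\beta\xi^\beta$ and $P(v)$ of degree $r$, put
$$(\Lambda,P)=\sum_{|\beta|=r}\langle c_\beta,\partial^\beta P\rangle.$$

**Lemma B.2.** *Let $\Lambda$ take values in $k$-forms, where $1\le k\le d-1$. If $|\xi|^2$ divides $\xi\wedge\iota_\xi\Lambda$, then $(\Lambda,P)=0$ for all $P\in\mathcal P_r$.*

*Proof.* Write $\xi\wedge\iota_\xi\Lambda=|\xi|^2A$. Applying $\xi\wedge$ and $\iota_\xi$ gives $\xi\wedge A=0$ and $\iota_\xi(\Lambda-A)=0$. On polynomial forms, the Koszul complex of $\xi\wedge$ is exact in degrees below $d$, and that of $\iota_\xi$ is exact in positive degrees. Hence $\Lambda=\xi\wedge A_1+\iota_\xi A_2$, with $A_1,A_2$ homogeneous of degree $r-1$, and zero if $r=0$. The first term pairs to zero with coclosed forms, and the second with closed forms. ∎

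**Proof of Theorem 4.2.** Let $\omega_a$ be a basis of $W$ consisting of eigenforms, and write $\mu_a$ for their eigenvalues. As $h$ runs over the tensors vanishing near the points, the $r$-jets of the $\dot\omega_a[h]$ at $x_1,\dots,x_\nu$ fill a subspace of a finite-dimensional space. It suffices to show that every functional annihilating this subspace also annihilates the prescribed jets.

Such a functional is a tuple $(\ell_a)$ of distributional forms, of order at most $r$ and supported at the points, such that $\sum_a\ell_a(\dot\omega_a[h])=0$. Fix $i$, and let $\Lambda_a(\xi)$ be the order $r$ part of $\ell_a$ at $x_i$. We shall prove
$$\sum_a\big(\Lambda_a,p_i(\omega_a)\big)=0. \tag{B.2}$$
Up to the sign $(-1)^r$, this sum is the contribution of $x_i$ to the value of the functional on the prescribed jets.

Put $G_a=R_{\mu_a}\ell_a$. Then $(\Delta-\mu_a)G_a-\ell_a$ is a smooth $\mu_a$-eigenform. So away from the points, $G_a$ is smooth and $\Delta$-finite. Choose a small oriented ball $\mathcal B$ about $x_i$ containing no other $x_j$, and a box $O\subset\mathcal B\setminus\{x_i\}$.

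By (2.1), (B.1) and integration by parts, every $h$ compactly supported in $O$ satisfies
$$\sum_a\int\Big(\langle H\omega_a,\mathbf d\mathbf d^*G_a\rangle-\langle H\mathbf d^*\omega_a,\mathbf d^*G_a\rangle+\langle H\mathbf d\omega_a,\mathbf dG_a\rangle-\langle H\mathbf d^*\mathbf d\omega_a,G_a\rangle\Big)dVol=0.$$
Lemma B.1 shows that $c-(\star\otimes\star)c$ vanishes in degrees $1,\dots,d-1$, where
$$c=\sum_a\big(\omega_a\odot\mathbf d\mathbf d^*G_a-\mathbf d^*\omega_a\odot\mathbf d^*G_a+\mathbf d\omega_a\odot\mathbf dG_a-\mathbf d^*\mathbf d\omega_a\odot G_a\big).$$

Let $\varphi$ be any linear functional on the $k$-forms on $O$, where $1\le k\le d-1$, extended by zero to the other degrees. Applying $\varphi\otimes\mathrm{id}$ to this identity shows that
$$\sigma=\sum_a\big(\varphi(\omega_a)\,\mathbf d\mathbf d^*G_a-\varphi(\star\omega_a)\star\mathbf d\mathbf d^*G_a\big)+\sum_aQ_aG_a+\psi$$
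vanishes on $O$. Here $\psi$ is smooth and $\Delta$-finite on all of $\mathcal B$. Each $Q_a$ is a constant linear combination of $1,\mathbf d,\mathbf d^*,\star,\star\mathbf d,\star\mathbf d^*$, so it has order at most one and commutes with $\Delta$. By (F1), the distribution $\sigma$ on $\mathcal B$ is supported at $x_i$.

Let $q(z)=\prod_b(z-\mu_b)$ and $q_a(z)=q(z)/(z-\mu_a)$. Modulo smooth forms, $q(\Delta)G_a=q_a(\Delta)\ell_a$. A smooth form supported at a point is zero, so on $\mathcal B$ we have
$$q(\Delta)\sigma=\sum_a\big(\varphi(\omega_a)\,\mathbf d\mathbf d^*-\varphi(\star\omega_a)\star\mathbf d\mathbf d^*+Q_a\big)\,q_a(\Delta)\ell_a.$$
Compare the highest derivatives of the Dirac mass on the two sides. It follows that $\sigma$ has order at most $r$, and that its order $r$ part satisfies
$$|\xi|^2\sigma_r=\sum_a\big(\varphi(\omega_a)\,\xi\wedge\iota_\xi\Lambda_a-\varphi(\star\omega_a)\star(\xi\wedge\iota_\xi\Lambda_a)\big).$$

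We have $\star(\xi\wedge\iota_\xi\Lambda)=|\xi|^2\star\Lambda-\xi\wedge\iota_\xi\star\Lambda$. Hence Lemma B.2 applies to $\sum_a\big(\varphi(\omega_a)\Lambda_a+\varphi(\star\omega_a)\star\Lambda_a\big)$. For every $P\in\mathcal P_r(x_i)$ it gives
$$\sum_a\Big(\big(\Lambda_a,\varphi(\omega_a)P\big)+\big(\star\Lambda_a,\varphi(\star\omega_a)P\big)\Big)=0. \tag{B.3}$$

Finally, extend $p_i$ to the space $W+\star W$ of forms on $O$ by $p_i(\omega+\star\omega')=p_i(\omega)+\star p_i(\omega')$. If $\mathcal M$ is orientable, this is well defined by (F1) and the hypothesis. Otherwise the sum is direct: an identity $\omega=\star\omega'$ would extend by (F1) to the orientation cover, where one side is even and the other is odd.

The extended $p_i$ is a finite sum of maps $\varphi(\cdot)P$. Summing (B.3) over them gives
$$\sum_a\Big(\big(\Lambda_a,p_i(\omega_a)\big)+\big(\star\Lambda_a,\star p_i(\omega_a)\big)\Big)=0.$$
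Since $\star$ is an isometry, the left side is twice that of (B.2). ∎

## Appendix C. Proofs of Theorems 3.1 and 4.3

**Lemma C.1.** *Let $\mathsf b$ be a nondegenerate symmetric bilinear form on a real vector space $E$ of dimension $2\rho$. Every fiber of the map*
$$E^m\to\mathrm{Sym}_m,\qquad(A_a)\mapsto[\mathsf b(A_a,A_b)],$$
*has codimension at least $m(m+1)/2$ if $m\le\rho$, and at least $m(m+1)/2-1$ if $m=\rho+1$.*

*Proof.* View a tuple as a linear map $\mathbb R^m\to E$, and let $j$ be the dimension of its kernel. The kernel depends on $j(m-j)$ parameters. Once it is fixed, the map is given by $m-j$ independent vectors, and on independent tuples the Gram map is a submersion. So this part of the fiber has codimension at least
$$2\rho j-j(m-j)+\frac{(m-j)(m-j+1)}2=\frac{m(m+1)}2+2j(\rho-m)+\frac{j(3j-1)}2.$$
Minimizing over integers $j\ge0$ gives the claim. ∎

**Lemma C.2.** *For $v\ne0$ and $1\le k\le d-1$, every constant $k$-form equals $\partial_vP$ for some $P\in\mathcal P_1$.*

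*Proof.* We may take $v=e_1$ and the form $\pm dx^I$. If $1\in I$, choose $j\notin I$ and set $P=(x_1dx_1-x_jdx_j)\wedge dx^{I\setminus\{1\}}$. If $1\notin I$, choose $j\in I$ and set $P=(x_1dx_j+x_jdx_1)\wedge dx^{I\setminus\{j\}}$. Both forms are closed and coclosed. ∎

**Proof of Theorem 3.1.**

*Step 1: reduction to a perturbation.* Fix $k$ and $L$. The multiplicity of each $\lambda_{l_a}$ is an upper semicontinuous function of $g$ with positive integer values. These multiplicities are therefore locally constant on an open dense set $\mathcal U$. By (F2), the pairs consisting of a metric in $\mathcal U$ and a frame of type $L$ form an open subset $\mathcal X$ of a vector bundle over $\mathcal U$.

Let $Y$ be either the space of pairs of distinct points, or the unit tangent bundle of a background metric. In both cases $\dim Y\le2d$. For compact $K\subset Y$, call an element of $\mathcal X$ *good on $K$* if $\eta_{k,m}$ separates the pairs in $K$, or respectively if its differential kills no vector in $K$. This condition is open.

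We shall show that it is dense. Exhausting both spaces $Y$ by compact sets then shows that embeddings are residual in $\mathcal X$. The theorem follows from (F3) in countably many local trivializations, since embeddings are open and there are countably many $L$.

Pairs with $g\in\mathcal G_0$ are dense in $\mathcal X$, so it suffices to perturb such a pair $(g,(\omega_a))$.

*Step 2: a family of frames.* Let $W$ be the sum of the eigenspaces containing the $\omega_a$. Write $\mathrm{Hom}'$ for all linear maps, except in the middle case, where it denotes those commuting with $\star$.

For $g'$ near $g$, define $\Phi_{g'}$ on each eigenspace by $\Phi_{g'}\omega=\Pi_{g'}\omega$. In the middle case use instead
$$\Phi_{g'}\omega=\tfrac12\big(\Pi_{g'}\omega+\star_{g'}^{-1}\Pi_{g'}\star_g\omega\big),$$
which intertwines the two stars. In either case, $(\Phi_{g'}\omega_a)$ is a frame of type $L$ for $g'$.

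Let $S_{g'}$ be the map on forms induced by the positive symmetric isometry $(T^*\mathcal M,g')\to(T^*\mathcal M,g)$. It intertwines the stars, and it is the identity wherever $g'=g$. Put $\Psi_{g'}=S_{g'}\Phi_{g'}$. Up to weights, the new Hodge diffusion map is $[\langle\Psi_{g'}\omega_a,\Psi_{g'}\omega_b\rangle_g]$.

At a point of $Y$, define $A_{g'}\in\mathrm{Hom}'(W,E)$, where $E=\Lambda^k\oplus\Lambda^k$, by
$$A_{g'}\omega=\big(\Psi_{g'}\omega(x),\Psi_{g'}\omega(x')\big)\qquad\text{or}\qquad A_{g'}\omega=\big(\Psi_{g'}\omega(x),\nabla_v\Psi_{g'}\omega\big).$$
Here $\nabla$ is the connection of $g$. Give $E$ the bilinear form $\mathsf b$ associated with $|u|^2-|w|^2$, or respectively with $2\langle u,w\rangle$. The new map fails to separate $x$ from $x'$, or its differential kills $v$, exactly when $A_{g'}$ lies in
$$\Sigma=\{A\in\mathrm{Hom}'(W,E):\mathsf b(A\omega_a,A\omega_b)=0\text{ for all }a,b\}.$$

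*Step 3: $\Sigma$ has codimension greater than $2d$.* Note that $m_d\le d$ for $d\ge4$.

- Outside the middle case, the vectors $A\omega_1,\dots,A\omega_{m_d}$ are arbitrary. Apply Lemma C.1 with $\rho=\binom dk\ge d$. For $d\ge4$ the codimension is at least $m_d(m_d+1)/2>2d$. For $d=3$ we have $m_d=4=\rho+1$, and it is at least $9$.
- In the middle case with $k$ odd, $\star$ is a complex structure on $W$. At least $m_d$ of the $\omega_a$ are independent over $\mathbb C$. Their images are arbitrary, and the same count applies.
- In the middle case with $k$ even, split $W$, $E$ and $A$ into self-dual and anti-self-dual parts. The two parts of $E$ are $\mathsf b$-orthogonal. For one sign, say $+$, at least $m_d$ of the $\omega_a^+$ are independent. Fix $A^-$ and apply Lemma C.1 to $A^+$, with $\rho=\frac12\binom dk$. For $d\ge8$ we have $\rho\ge d\ge m_d$. For $d=4$ we have $m_d=4=\rho+1$, and the codimension is at least $9>8$.

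*Step 4: avoiding $\Sigma$.* At each point of $Y$, the derivative of $g'\mapsto A_{g'}$ at $g$ maps onto $\mathrm{Hom}'(W,E)$. Indeed, for the tensors $h$ given by Theorem 4.2, the derivative of $\Psi_{g'}\omega$ at $x_i$ is $p_i(\omega)$ plus terms of higher order.

For pairs of points, use $r=0$ and $\nu=2$. For a tangent vector, $r=0$ gives arbitrary values. Then $r=1$ and Lemma C.2 give zero values and arbitrary derivatives along $v$. In the middle case, averaging over $\star$ provides a right inverse of $P\mapsto\partial_vP$ that commutes with $\star$.

By compactness, there are $h_1,\dots,h_N$ such that, for $g_\tau=g+\sum\tau_jh_j$, the map $\tau\mapsto A_{g_\tau}$ is a submersion for small $\tau$ at all points near $K$. In local orthonormal trivializations, $\Sigma$ is a fixed algebraic set of codimension greater than $\dim Y$. Its preimage in $\mathbb R^N\times Y$, near $\{0\}\times K$, is thus a countable union of manifolds of dimension less than $N$. The projection of this preimage to $\mathbb R^N$ is null. Almost every small $\tau$ therefore gives a pair that is good on $K$. ∎

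**Proof of Theorem 4.3.** Repeat Steps 1, 2 and 4, with $Y$ the space of distinct $\nu$-tuples and $A_{g'}\omega=(\Psi_{g'}\omega(x_i))_i$. Transversality over a compact subset of $Y$, along a compact invariant piece of $Z$, is an open condition. Theorem 4.2 with $r=0$ makes $\tau\mapsto(\Psi_{g_\tau}\omega_a(x_i))_{a,i}$ a submersion, so the condition is dense by the parametric transversality theorem. Countably many compact pieces cover $Y$ and $Z$, and (F3) gives the first assertion.

If $\omega$ is harmonic, then $\Pi_{g'}\omega$ is the $g'$-harmonic representative of the same class. For fixed classes, the same argument therefore runs directly in the space of metrics. ∎
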